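# Experts in a Changing Markov Decision Process with Nearly Uniform State Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In an MDP with fixed, mixing dynamics and adversarial rewards, an agent can compete with the best stationary policy with regret independent of the number of states. We ask whether this remains true when the dynamics also change, but so mildly that no agent is ever in any state with probability above $2/|S|$. It does not. For large even $|S|$, mixing time $1\le\tau\le|S|/2$ and horizon $T\ge|S|\ln|A|$, the optimal regret is

$$\sqrt{T|S|\ln|A|}\;\cdot\;e^{-\sqrt{2\ln|S|/\tau}}$$

up to factors polynomial in $\tau$ and $\ln|S|$, provided the number of actions $|A|$ is large enough (doubly exponential suffices). The upper bound holds for every action set, but is not computationally efficient. For infinitely many $|S|$, two actions already force regret $|S|^{\Omega(1/\ln\ln|S|)}\sqrt T$ at any fixed mixing time, and $|S|^{1/2-\delta}\sqrt T$ at polylogarithmic mixing time. In the hard environments the process runs the decoder of a locally decodable code, and the policy serves as the codeword.

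## 1 Introduction

An MDP has exponentially many policies, so one expects the cost of competing with all of them to grow with the state space. Even-Dar, Kakade and Mansour [2004] showed that it need not. If the dynamics are fixed and mix in time $\tau$, then one experts algorithm per state achieves regret $O(\tau^2\sqrt{T\ln|A|})$ against arbitrary rewards, however many states there are.

The purpose of this work is to find out how far that guarantee extends to changing dynamics. Its proof needs fixed dynamics for only one reason: the stationary distribution of a policy must not depend on time. Some condition of this kind is necessary. An unrestricted adversary can herd the agent into one state after another, which creates $|S|$ separate experts problems and regret of order $\sqrt{T|S|\ln|A|}$. It is tempting to think that herding is the only obstacle, so that state distributions which are fixed up to a constant factor would cost only a constant factor.

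We therefore consider an adversary who changes both the rewards and the dynamics, but cannot herd. Whatever the agent does, each state has probability at most $C/|S|$ at each time. As an example, think of a fleet of taxis covering a city. Detours change by the hour, yet no choice of routes brings more than twice the average number of taxis to any junction. Conditions of this type, known as concentrability and coverability, often replace the number of states in stochastic reinforcement learning (Munos [2003], Xie et al. [2023]).

Abbasi-Yadkori et al. [2013] studied arbitrary mixing dynamics and obtained regret $O(\tau^2\sqrt{T|S||A|\ln(|A|T)})$ against all stationary policies. Schlisselberg, Lancewicki and Mansour [2026] gave a lower bound for unrestricted episodic dynamics. They also stress that the standard methods need the competing policy to have a fixed occupancy measure. Recent improvements of the state-independent bound likewise assume fixed dynamics (Schlisselberg, Cohen and Mansour [2026]). Jin et al. [2023] pay for the total deviation from a fixed transition model, which in our setting can be linear in $T$. None of these results tells us what happens when herding is forbidden.

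We show that forbidding it saves only a subpolynomial factor when $\tau$ is fixed, and we determine that factor. Let $\beta=\sqrt{2\ln(|S|/C)/\tau}$. For $\tau\ge1$, some algorithm has regret $e^{-\beta}\sqrt{T|S|\ln|A|}$, up to factors polynomial in $\tau$ and $\ln|S|$ (Theorem 10). This is an existence result and says nothing about running time. Up to such factors, no algorithm does better when $C$ is an even divisor of $|S|$, $|S|/C\ge\max\{32,\tau\}$, $T\ge|S|\ln|A|$, and $|A|$ is doubly exponentially large (Theorem 5).

The dependence on $|S|$ persists with far fewer actions (Theorem 13). For any $\epsilon,\delta>0$ there are examples with $\log_2|A|\le|S|^\delta$ and regret $\Omega(\sqrt{T|S|})$ for $T\ge|S|$, in which every state distribution is pointwise within a factor $1\pm\epsilon$ of uniform. With two actions, the same near uniformity allows a dependence that exceeds every power of $\ln|S|$. Even-Dar et al. raised a computational obstacle to changing dynamics. Our lower bounds hold for computationally unbounded agents, even if they are told all future dynamics.

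Our tools come from locally decodable codes. The closest idea we know of is due to Briët, Dvir and Gopi [2017], who related such codes to the failure of uniform convergence for functions with no influential variable. Our upper bound combines the random sampling argument of Katz and Trevisan [2000] with the information-theoretic regret analysis of Russo and Van Roy [2016]. As in Dong and Van Roy [2018], we measure information about a compressed description of the competitor. As in Bubeck et al. [2015], we pass to the adversarial setting by minimax duality.

## 2 The Setting

We have a finite state space $S$, a finite action space $A$ with $|A|\ge2$, a known initial distribution $d_1$, and a known horizon $T$. An *environment* is a sequence $\omega=(\omega_1,\dots,\omega_T)$, fixed in advance. Here $\omega_t=(P_t,r_t)$ consists of a transition model and a reward function $r_t:S\times A\to[0,1]$.

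At time $t$ the agent knows its own trajectory and $\omega_{<t}=(\omega_1,\dots,\omega_{t-1})$. It chooses $a_t$, receives $r_t(s_t,a_t)$, and moves according to $P_t$. A *policy* $\pi$ gives a distribution $\pi(\cdot|s)$ over actions at each state, and $P_t^\pi$ is the transition matrix it induces. For an algorithm $\mathcal A$ we write

$$V(\mathcal A)=\mathbb E\sum_{t=1}^T r_t(s_t,a_t).$$

The *regret* of $\mathcal A$ is $\max_\pi V(\pi)-V(\mathcal A)$, where $V(\pi)$ is the return from using $\pi$ at every step. Note that we sum rewards and do not average them.

The first assumption is the mixing condition of Even-Dar et al. [2004], imposed at each step. Throughout, $\gamma=e^{-1/\tau}$.

**Assumption 1 (Mixing)** *For every time $t$, policy $\pi$, and pair of distributions $d,d'$,*
$$\|dP_t^\pi-d'P_t^\pi\|_1\le\gamma\|d-d'\|_1 .$$

**Assumption 2 (No Herding)** *For every time $t$, state $s$, and sequence of policies $\pi_1,\pi_2,\dots$,*
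$$\big(d_1P_1^{\pi_1}\cdots P_{t-1}^{\pi_{t-1}}\big)(s)\le C/|S| .$$

Here $1\le C\le|S|$, and $C=|S|$ is no restriction. We call an environment *admissible* if it satisfies both assumptions, and we set

$$n=|S|/C,\qquad \beta=\sqrt{2\ln n/\tau}.$$

## 3 A Lower Bound from Local Decoding

### 3.1 Preliminaries

We begin with the codes that the environment will decode. They are a variant of the smooth codes of Katz and Trevisan [2000].

**Definition 3** *An $(n,q,\ell,k,\theta)$-code has a set $X$ of $n$ positions and assigns a codeword $F_b:X\to\{0,1\}^\ell$ to each message $b\in\{0,1\}^k$. For each $i\le k$ it has a set $E_i\subseteq X^q$ of at least $\theta n$ routes, any two of which differ in every coordinate. It also has maps $\phi_{i,j}:X\times\{0,1\}^\ell\to\{0,1\}$ such that, for all $b$, all $i$, and all $(x_1,\dots,x_q)\in E_i$,*
$$b_i=\bigoplus_{j=1}^q\phi_{i,j}\big(x_j,F_b(x_j)\big).\tag{1}$$

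Writing $r$ codewords side by side gives an $(n,q,r\ell,rk,\theta)$-code, so the important quantity is $k/\ell$. For constant $q$ and $\theta$, the argument of Katz and Trevisan gives $k/\ell=O(n^{1-1/q})$. Large alphabets are known to help local decoding (Yankovitz [2025]). We need a code that reaches this limit, and we include a self-contained construction.

**Lemma 4** *For $2\le q\le n/2$ there is an $(n,q,\ell,k,\frac1{8q})$-code with $\ell\le n^{n^2}$ and*
$$k/\ell\ \ge\ n^{1-1/q}/(4q).$$

**Proof.** Take a variable $z_v$ for every word $v$ over $X$ of length between $1$ and $q$. We work with polynomials over $\mathbb F_2$ in these variables, modulo the relations $z_v^2=0$. For $x\in X$ define linear operators

$$D_{1,x}f=z_xf,\qquad D_{j,x}f=\sum_{v\in X^{j-1}}z_{vx}\,\frac{\partial f}{\partial z_v}\quad(2\le j\le q).$$

In characteristic two the derivative of a square vanishes. Hence for $j\ge2$ the operator $D_{j,x}$ is well defined modulo the relations and obeys the product rule.

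The *type* of a monomial is the vector whose $j$th entry counts its variables indexed by words of length $j$. A polynomial has a given type if all its monomials do. Let $\eta=(n/2q)^{1/q}\ge1$, let $c_j=\lfloor\eta^j\rfloor$, and let $c=(c_1,\dots,c_q)$. Write $\mathbf 1_j$ for the $j$th unit vector, with $\mathbf 1_0=0$. Let $W$ be the space of polynomials of type $c$, and let $W_j$ be the space of type $c-\mathbf 1_j+\mathbf 1_{j-1}$. Then $D_{j,x}$ maps $W_j$ into $W$.

We claim that for every word $x_1\cdots x_j$ and every $f$ of type $c-\mathbf 1_j$,

$$z_{x_1\cdots x_j}\,f\ \in\ D_{1,x_1}W_1+\dots+D_{j,x_j}W_j.\tag{2}$$

For $j=1$ this is the definition. For $j\ge2$ put $v=x_1\cdots x_{j-1}$. The product rule gives

$$z_{vx_j}f=D_{j,x_j}(z_vf)+z_v\,D_{j,x_j}f .$$

Here $z_vf\in W_j$, while $D_{j,x_j}f$ has type $c-\mathbf 1_{j-1}$. The claim follows by induction.

Say that two distinct words of length $q$ *clash* if they agree in some coordinate. Call a monomial of $W$ *good* if its words of length $q$ include at least $n/(8q)$ words, no two of which clash. In a uniformly random monomial of $W$, the words of length $q$ form a uniformly random subset of $X^q$ of size $c_q$. The expected number of clashing pairs is at most $\binom{c_q}2q/n\le c_q/4$. So with probability at least $1/2$ there are at most $c_q/2$ such pairs. Removing one word from each leaves at least $c_q/2\ge n/(8q)$ words. Thus the good monomials $m_1,\dots,m_k$ number $k\ge\frac12\dim W$.

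Given $b$, let $\psi_b$ be the linear functional on $W$ that sends $m_i$ to $b_i$ and all other monomials to $0$. The symbol $F_b(x)$ lists the $q$ functionals $\psi_b\circ D_{j,x}$ on the spaces $W_j$. This takes $\ell=\sum_j\dim W_j$ bits.

Let $E_i$ be a largest set of non-clashing words of length $q$ in $m_i$. For each $(x_1,\dots,x_q)\in E_i$, equation (2) gives $f_j\in W_j$, independent of $b$, with $m_i=\sum_jD_{j,x_j}f_j$. Therefore

$$b_i=\sum_{j}(\psi_b\circ D_{j,x_j})(f_j).$$

The $j$th term is determined by $F_b(x_j)$ and the route, and $x_j$ determines the route. This proves (1).

It remains to count. We have $\dim W=\prod_j\binom{n^j}{c_j}$ and $c_j\le n/2$. So $\dim W_1/\dim W=c_1/(n-c_1+1)\le2\eta/n$, and for $j\ge2$,

$$\frac{\dim W_j}{\dim W}=\frac{c_j}{n^j-c_j+1}\cdot\frac{n^{j-1}-c_{j-1}}{c_{j-1}+1}\le\frac{2\eta}{n}.$$

Hence $\ell\le2q\,n^{1/q-1}\dim W$, which gives the stated ratio. Finally, $\dim W\le n^{q^2c_q}\le n^{n^2/4}$, so $\ell\le n^{n^2}$. $\square$

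### 3.2 The Environment

Fix an $(n,q,\ell,k,\theta)$-code and an integer $M\ge1$. Suppose $|A|\ge2^\ell$, and read each action as an $\ell$-bit symbol through a fixed map of $A$ onto $\{0,1\}^\ell$. A state is a triple $(\nu,x,w)$, consisting of a *district* $\nu\in\{1,\dots,M\}$, a position $x\in X$, and a single bit $w$. Thus $|S|=2nM$. The main case is $M=1$; more districts are needed only for $C>2$.

Time is divided into rounds of $q$ steps. The rounds are assigned cyclically to the $Mk$ pairs $(\nu,i)$, and each round has a label $y\in\{0,1\}$. The initial state is uniform in the district of the first round. For $j<q$, choose a permutation $\sigma_{i,j}$ of $X$ that sends the $j$th position of each route in $E_i$ to the next position of that route. This is possible because routes differ in every coordinate. Let $\sigma_{i,q}$ be the identity.

Consider step $j$ of a round with index $i$. If the agent has position $x$ and bit $w$ and takes action $a$, put

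$$w'=\begin{cases}\phi_{i,1}(x,a)&\text{if }j=1,\\ w\oplus\phi_{i,j}(x,a)&\text{if }j>1.\end{cases}$$

The next state lies in the district assigned to the next time step. With probability $\gamma$ its position and bit are $(\sigma_{i,j}(x),w')$. Otherwise they are drawn uniformly, and we call this a *restart*. The reward is $1$ if $j=q$, the position $x$ ends a route of $E_i$, and $w'=y$. In all other cases it is $0$.

A stationary policy that plays $F_b(x)$ at position $x$ therefore computes $b_i$ on every route. The adversary can ask for any bit of $b$ while the position stays uniform. Only the rewards depend on the labels, so the dynamics may be announced in advance.

Applied to the code of Lemma 4, this environment gives our main lower bound.

**Theorem 5** *Let $C\ge2$ be an even integer, let $n=|S|/C$ be an integer, and let $\log_2|A|\ge n^{n^2}$.*

*(a) Let $\tau>0$, let $q$ be an integer with $2\le q\le n/2$, and let $T\ge q$. For a suitable $d_1$, every algorithm has regret at least*
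$$\frac{\gamma^{q-1}}{224\,q^2}\,\min\Big\{T,\ \sqrt{T|S|\,n^{-1/q}\ln|A|}\Big\}$$
*in some admissible environment.*

*(b) If $n\ge32$, $1\le\tau\le n$ and $T\ge|S|\ln|A|$, the same holds with the bound*
$$\frac{e^{-\beta}}{448\,\tau\ln n}\,\sqrt{T|S|\ln|A|}.$$

### 3.3 The Analysis

There are two things to check: that the environment does not herd, and that the best policy in hindsight can fit random labels.

**The State Distributions:** The position moves by permutations and restarts, so the agent can influence only one bit of the state.

**Lemma 6** *The environment is admissible with $C=2M$. If $M=1$, then for every agent and every time, each state has probability between $(1-\gamma)/|S|$ and $(1+\gamma)/|S|$. The same bounds then hold for the stationary distribution of every $P_t^\pi$.*

**Proof.** Every row of $P_t^\pi$ gives weight $1-\gamma$ to the same restart distribution, which implies Assumption 1. The position is uniform at all times, whatever the actions. A state of the current district thus receives mass $(1-\gamma)/(2n)$ from restarts, and mass between $0$ and $\gamma/n$ otherwise. The total is at most $(1+\gamma)/(2n)\le2M/|S|$. When $M=1$, the position is also uniform under the stationary distribution of $P_t^\pi$, and the same calculation applies. $\square$

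**Fitting the Labels:** The next lemma holds for any code. We will use it again in Section 5.

**Lemma 7** *Let $T\ge q$. For every algorithm there is a choice of labels on which its regret is at least*
$$\frac{\theta\gamma^{q-1}}7\,\min\Big\{\frac Tq,\ \sqrt{\frac{MkT}q}\Big\}.$$

**Proof.** Draw the labels independently and uniformly, and let $\theta_i=|E_i|/n\ge\theta$. Consider a complete round assigned to $(\nu,i)$. The last position ends a route with probability $\theta_i$, and the label is not revealed until the last action has been taken. So the algorithm earns $\theta_i/2$ in expectation.

Now take messages $b^1,\dots,b^M$, and the stationary policy that plays $F_{b^\nu}(x)$ in state $(\nu,x,w)$. Whichever steps are restarts, the last position ends a route with probability $\theta_i$. Suppose it does. If none of the first $q-1$ transitions of the round is a restart, then the policy has followed that route, and (1) shows that the final value of $w'$ is $b_i^\nu$. Otherwise the last restart supplied a uniform bit. Neither the later positions nor the actions depend on this bit, so the final $w'$ is uniform. Given the labels, the policy therefore earns

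$$\frac{\theta_i}2+\frac{\theta_i\gamma^{q-1}}2\,(-1)^{b_i^\nu\oplus y}.$$

Let $N_{\nu,i}$ be the number of complete rounds assigned to $(\nu,i)$, and choose $b_i^\nu$ to be their majority label. A sum $Y$ of $N\ge1$ independent uniform signs satisfies $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{N/3}$, by Hölder's inequality. So the expected regret is at least

$$\frac{\theta\gamma^{q-1}}{2\sqrt3}\sum_{\nu,i}\sqrt{N_{\nu,i}} .$$

There are $N=\lfloor T/q\rfloor\ge T/(2q)$ complete rounds. If $N\le Mk$, the sum equals $N$. Otherwise each $N_{\nu,i}\ge N/(2Mk)$, and the sum is at least $\frac12\sqrt{MkT/q}$. Since $4\sqrt3<7$, the bound holds on average over the labels, and so for some choice of them. $\square$

**Proof of Theorem 5.** Take $M=C/2$, and write $\lfloor\log_2|A|/\ell\rfloor\ge\ln|A|/(2\ell)$ copies of the code of Lemma 4 side by side. The resulting code has $\theta=1/(8q)$ and

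$$Mk\ \ge\ \frac{|S|\,n^{-1/q}\ln|A|}{16q}.$$

Lemmas 6 and 7 give (a).

For (b), take $q=\lceil\sqrt{\tau\ln n/2}\,\rceil$. The hypotheses imply $q\ge2$ and $q^2\le2\tau\ln n\le n^2/4$. Both $(q-1)/\tau$ and $\ln n/(2q)$ are at most $\beta/2$, so $\gamma^{q-1}n^{-1/(2q)}\ge e^{-\beta}$. Since $T\ge|S|\ln|A|\ge q$, part (a) applies and its minimum is the second term. $\square$

## 4 A Matching Algorithm

### 4.1 Preliminaries

In this section $\tau\ge1$, so $\gamma^{-1}\le e$ and $(1-\gamma)^{-1}\le2\tau$. We call an algorithm *Markov* if at time $t$ it uses a policy $\pi_t$ determined by $\omega_{<t}$. The first lemma lets us assume that the environment and the competing policy are drawn from a known prior.

**Lemma 8** *Suppose that for every finitely supported distribution on pairs $(\omega,\pi)$ with $\omega$ admissible, some Markov algorithm has $\mathbb E[V(\pi)-V(\mathcal A)]\le B$. Then a single Markov algorithm has regret at most $B$ in every admissible environment.*

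**Proof.** A Markov algorithm assigns a policy to each possible prefix. These assignments form a compact set in the product topology, and $V(\pi)-V(\mathcal A)$ is continuous on it for each pair $(\omega,\pi)$. It therefore suffices to treat finitely many pairs.

For finitely many pairs, the set of achievable vectors of values $V(\pi)-V(\mathcal A)$ is compact. It is also convex. Indeed, let two Markov algorithms have state-action distributions $\mu_t$ and $\mu_t'$, which are functions of $\omega_{<t}$. Play $a$ in state $s$ with probability proportional to $\lambda\mu_t(s,a)+(1-\lambda)\mu_t'(s,a)$. By induction on $t$, this algorithm has state-action distribution $\lambda\mu_t+(1-\lambda)\mu_t'$. The minimax theorem completes the proof. $\square$

We also need a standard change of measure inequality.

**Lemma 9** *Let $P,P'$ be distributions on a finite set, and let $f$ have second moment at most $v^2$ under both. Then $|\mathbb E_Pf-\mathbb E_{P'}f|\le2v\sqrt{\mathrm{KL}(P\|P')}$.*

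**Proof.** Write $P-P'=(\sqrt P+\sqrt{P'})(\sqrt P-\sqrt{P'})$ and apply Cauchy–Schwarz. We have $\sum f^2(\sqrt P+\sqrt{P'})^2\le4v^2$. Also $\sum(\sqrt P-\sqrt{P'})^2\le-2\ln\sum\sqrt{PP'}\le\mathrm{KL}(P\|P')$, by Jensen's inequality. $\square$

### 4.2 The Algorithm

Fix a prior as in Lemma 8. Let $\mu_t$ be the state-action distribution at time $t$ when $\pi$ is followed in $\omega$, and let

$$\bar\mu_t=\mathbb E[\mu_t\mid\omega_{<t}].$$

The algorithm plays $\pi_t(a|s)\propto\bar\mu_t(s,a)$, and plays arbitrarily where these weights vanish. In words, it acts as the competitor would be expected to act, given the past and given that the competitor is in state $s$. Together with Lemma 8, this rule yields the following theorem.

**Theorem 10** *For all $S$, $A$, $d_1$, $T$, $\tau\ge1$ and $1\le C\le|S|$, there is a Markov algorithm whose regret in every admissible environment is*
$$O\Big(\tau^{7/2}(2+\beta)^2\,e^{-\beta}\sqrt{T|S|\ln|A|}\Big).\tag{3}$$
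*For every integer $L\ge1$, its regret is also*
$$O\Big(\tau^2\gamma^LT+\tau^{7/2}\sqrt{T|S|\,n^{-1/L}\ln|A|}\Big).\tag{4}$$
*The implied constants are absolute.*

The bound (3) matches Theorem 5(b) up to factors polynomial in $\tau$ and $\ln n$. For $C=2$, the exponent $\beta$ differs from $\sqrt{2\ln|S|/\tau}$ by at most a constant, which gives the formula in the abstract.

The bound (4) matches Theorem 5(a) in the following sense. Put $T_q=|S|n^{-1/q}\ln|A|$. Under the hypotheses of Theorem 5(a), the optimal regret per step is at least $\gamma^q/(224q^2)$ for $q\le T\le T_q$. It is $O(\tau^2\gamma^q)$ once $T\ge\tau^3\gamma^{-2q}T_q$.

### 4.3 The Analysis

We first separate the effect of the competitor's last $q$ actions, for each $q$. We then show that this effect can be estimated from the competitor's actions on a small random set of states. Finally, we charge the regret to the information the environment reveals about those actions.

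**Splitting the Regret by Time Scale:** For $0\le q\le t$, let $\mu_t^q$ be the state-action distribution at time $t$ of an agent who plays uniformly through time $t-q$ and follows $\pi$ afterwards. Thus $\mu_t^t=\mu_t$, and $\mu_t^0$ depends only on $\omega_{<t}$. For $q\ge1$, put $\Delta_{t,q}=\mu_t^q-\mu_t^{q-1}$.

Suppose two sequences of policies agree at the last $q-1$ times up to and including $t$. For $q\ge2$ they share $q-2$ transitions before time $t$. By Assumption 1, their state-action distributions at time $t$ are within $2\gamma^{q-2}$ in the $\ell_1$ norm. This is trivially true for $q=1$ as well. In particular,

$$\|\Delta_{t,q}\|_1\le2\gamma^{q-2}.\tag{5}$$

For fixed $\omega$, let $Q_{t,h}(s,a)$ be the expected reward at time $t+h$ from taking $a$ in $s$ at time $t$ and then using the algorithm's policies $\pi_{t+1},\pi_{t+2},\dots$. Put

$$g_{t,h}(s,a)=Q_{t,h}(s,a)-\mathbb E_{a'\sim\pi_t(\cdot|s)}Q_{t,h}(s,a').$$

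This is a function of $\omega_{\le t+h}$. Two choices of the first action lead to state distributions at time $t+h$ that are within $\gamma^{h-1}$ in total variation. Hence, for all $h\ge0$,

$$\|g_{t,h}\|_\infty\le\gamma^{h-1}.\tag{6}$$

The next lemma rests on a time-varying form of the performance difference identity used by Even-Dar et al. [2004].

**Lemma 11** *Let $\varepsilon_{t,q,h}=\mathbb E\big\langle\Delta_{t,q}-\mathbb E[\Delta_{t,q}\mid\omega_{<t}],\ g_{t,h}\big\rangle$. Then*
$$\mathbb E[V(\pi)-V(\mathcal A)]=\sum_{q\ge1}\ \sum_{h\ge0}\ \sum_{t=q}^{T-h}\varepsilon_{t,q,h}.$$

**Proof.** Let $U_t(s)$ be the algorithm's return from state $s$ at time $t$ onwards, with $U_{T+1}=0$. Let $G_t=\sum_{h=0}^{T-t}g_{t,h}$, and let $d_t$ be the state distribution of $\pi$ at time $t$. Then

$$\langle\mu_t,G_t\rangle=\langle\mu_t,r_t\rangle+\langle d_{t+1},U_{t+1}\rangle-\langle d_t,U_t\rangle .$$

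Summing over $t$ gives $V(\pi)-V(\mathcal A)=\sum_t\langle\mu_t,G_t\rangle$. By the definition of $\pi_t$ we have $\langle\bar\mu_t,G_t\rangle=0$, so we may replace $\mu_t$ by $\mu_t-\bar\mu_t$. Now substitute $\mu_t=\mu_t^0+\sum_{q=1}^t\Delta_{t,q}$. The term $\mu_t^0$ cancels against its conditional expectation. $\square$

**Sampling the Policy:** Fix $q\ge1$, and let $p=\min\{1,\gamma^{-2}n^{-1/q}\}$. For each $i\le q$ and $s\in S$, draw an action $\alpha_i(s)\sim\pi(\cdot|s)$ and a bit $\xi_i(s)$ with mean $p$. Given $(\omega,\pi)$, all these draws are independent. The *sample* $Z$ consists of all the bits, together with those actions $\alpha_i(s)$ for which $\xi_i(s)=1$. It is used only in the analysis.

The bits are independent of $\omega$, so the mutual information between $Z$ and $\omega$ satisfies

$$I(Z;\omega)\le H(Z\mid\xi)\le qp|S|\ln|A|\le q\gamma^{-2}n^{-1/q}|S|\ln|A|.\tag{7}$$

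Assumption 2 enters only through the following lemma.

**Lemma 12** *For each $t\ge q$ there is an estimate $\hat\Delta_{t,q}$, computed from $Z$ and $\omega_{<t}$, with the following property. For every fixed admissible $\omega$, policy $\pi$, and function $g:S\times A\to\mathbb R$,*
$$\mathbb E_Z\,\hat\Delta_{t,q}=\Delta_{t,q},\qquad\big(\mathbb E_Z\langle\hat\Delta_{t,q},g\rangle^2\big)^{1/2}\le5\sqrt q\,\gamma^{q-2}\|g\|_\infty .$$

**Proof.** Assume $\|g\|_\infty\le1$. For $1\le u\le q$, consider an agent who plays uniformly through time $t-u$, and then uses the deterministic policy $\alpha_i$ at time $t+1-i$, for $i=u,\dots,1$. Let $w_\alpha(x)$ be the probability that its last $u$ states are $x=(x_u,\dots,x_1)$. This depends on $\alpha$ only through the actions $\alpha_i(x_i)$. Define

$$\hat\mu_t^u=\sum_{x\in S^u}w_\alpha(x)\Big(\prod_{i=1}^u\frac{\xi_i(x_i)}p\Big)\,\delta_{(x_1,\alpha_1(x_1))},$$

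where $\delta$ denotes a point mass. Every nonzero term involves only sampled actions, so $\hat\mu_t^u$ is a function of $Z$ and $\omega_{<t}$. Averaging over $\xi$ gives this agent's state-action distribution. Averaging next over $\alpha$ gives $\mu_t^u$, because each time step uses its own independent $\alpha_i$. Set $\hat\mu_t^0=\mu_t^0$ and $\hat\Delta_{t,q}=\hat\mu_t^q-\hat\mu_t^{q-1}$. This estimate is unbiased.

If $p=1$, then $\hat\Delta_{t,q}$ compares two sequences of policies that agree at the last $q-1$ times. As in (5), its $\ell_1$ norm is at most $2\gamma^{q-2}$, and we are done.

Suppose $p<1$, and write $\langle\hat\mu_t^u,g\rangle=\sum_xY_x$, with one term for each path. Say that $x$ and $x'$ *meet* if $x_i=x_i'$ for some $i$. If they do not meet, then $Y_x$ and $Y_{x'}$ are independent. In every case,

$$|\mathrm{Cov}(Y_x,Y_{x'})|\le p^{-q}\,\mathbb E[w_\alpha(x)w_\alpha(x')]+\mathbb E[w_\alpha(x)]\,\mathbb E[w_\alpha(x')].$$

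For any fixed $\alpha$ and $\alpha'$, independent paths drawn from $w_\alpha$ and $w_{\alpha'}$ meet with probability at most $qC/|S|=q/n$, by Assumption 2. Summing over the pairs that meet gives

$$\mathrm{Var}\langle\hat\mu_t^u,g\rangle\le2q\,p^{-q}/n=2q\gamma^{2q}.$$

By (5) and the triangle inequality, the root mean square of $\langle\hat\Delta_{t,q},g\rangle$ is at most $2\gamma^{q-2}+2\sqrt{2q}\,\gamma^q\le5\sqrt q\,\gamma^{q-2}$. $\square$

**Charging Regret to Information:** A term $\varepsilon_{t,q,h}$ can be large only if the steps $t,\dots,t+h$ reveal something about $Z$. By (7), there is a limited amount to reveal.

**Proof of Theorem 10.** Fix $t,q,h$. Given $\omega_{<t}$, draw a copy $(\pi',Z')$ of $(\pi,Z)$ that is conditionally independent of $\omega$. Given $\omega$ and $\pi'$, the variable $Z'$ is distributed as a sample of $\pi'$. Let

$$f(\omega_{\le t+h},Z)=\langle\hat\Delta_{t,q},\,g_{t,h}\rangle .$$

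Since the estimate is unbiased, $\mathbb Ef(\omega_{\le t+h},Z)=\mathbb E\langle\Delta_{t,q},g_{t,h}\rangle$. Since it uses only $Z$ and $\omega_{<t}$, we also have $\mathbb Ef(\omega_{\le t+h},Z')=\mathbb E\langle\mathbb E[\Delta_{t,q}\mid\omega_{<t}],g_{t,h}\rangle$. The difference of these two quantities is $\varepsilon_{t,q,h}$.

Apply Lemma 12 and (6), first given $(\omega,\pi)$ and then given $(\omega,\pi')$. In both cases $f$ has root mean square at most $5\sqrt q\,\gamma^{q+h-3}$. The divergence of the law of $(\omega_{\le t+h},Z)$ from that of $(\omega_{\le t+h},Z')$ is

$$I_{t,h}=I(Z;\omega_t,\dots,\omega_{t+h}\mid\omega_{<t})=\sum_{j=t}^{t+h}I(Z;\omega_j\mid\omega_{<j}).$$

Lemma 9 therefore gives $|\varepsilon_{t,q,h}|\le10\sqrt q\,\gamma^{q+h-3}\sqrt{I_{t,h}}$. By the chain rule, $\sum_tI_{t,h}\le(h+1)I(Z;\omega)$. Cauchy–Schwarz and (7) then give

$$\sum_t|\varepsilon_{t,q,h}|\le10e^4\cdot\sqrt{h+1}\,\gamma^h\cdot q\gamma^qn^{-1/(2q)}\cdot\sqrt{T|S|\ln|A|}.\tag{8}$$

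Another application of Cauchy–Schwarz shows that $\sum_h\sqrt{h+1}\,\gamma^h\le(1-\gamma)^{-3/2}\le(2\tau)^{3/2}$.

For the sum over $q$, note that $q/\tau+\ln n/(2q)\ge\beta$. So the terms with $q\le\beta\tau$ contribute at most $(\beta\tau)^2e^{-\beta}$ to $\sum_qq\gamma^qn^{-1/(2q)}$. The remaining terms contribute at most

$$\sum_{q>\beta\tau}q\gamma^q\le e^{-\beta}\sum_{i\ge0}(\beta\tau+1+i)\gamma^i\le(2\beta+4)\tau^2e^{-\beta}.$$

With Lemma 11, this bounds the expected regret by (3).

To obtain (4), use (8) only for $q\le L$. There $n^{-1/(2q)}\le n^{-1/(2L)}$, and $\sum_qq\gamma^q\le4\tau^2$. For $q>L$, (5) and (6) give $|\varepsilon_{t,q,h}|\le4\gamma^{q+h-3}$, and these terms sum to $O(\tau^2\gamma^LT)$.

All these bounds hold for every finitely supported prior. We apply Lemma 8 with the smallest of them. $\square$

## 5 A Setting with Fewer Actions

Theorem 5 uses a very large action set to obtain the exact exponent. In this section we show that a dependence on $|S|$ is unavoidable with much smaller ones. We take $M=1$, so by Lemma 6 every state probability is within a factor $1\pm\gamma$ of $1/|S|$. In parts (a) and (b) below, $\gamma$ may be as small a constant as we like.

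**Theorem 13** *Fix $0<\delta<1$. Each statement below holds for infinitely many values of $|S|$, for all $T\ge|S|$, and for every algorithm, in some environment that is admissible with $C=1+\gamma$.*

*(a) For each fixed $\tau>0$, with $\log_2|A|\le|S|^\delta$, the regret is at least $c\sqrt{T|S|}$, where $c=c(\tau,\delta)>0$.*

*(b) For each fixed $\tau>0$, with $|A|=2$, the regret is at least $|S|^{c/\ln\ln|S|}\sqrt T$, where $c=c(\tau)>0$.*

*(c) For some $\tau\le(\log_2|S|)^{1/\delta}$, with $|A|=2$, the regret is at least $|S|^{1/2-\delta}\sqrt T$.*

The proof uses two known families of codes. The first is the Reed–Muller code. The second adds derivatives, following Woodruff and Yekhanin [2005] and Kopparty, Saraf and Yekhanin [2011]. We verify that they have the form we need.

**Lemma 14** *Let $q\ge2$ be a power of two, let $m\ge2$, and let $n=q^m$. There are $(n,q,\ell,k,1)$-codes with*

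*(i) $\ell=1$ and $k=\binom{m+q-2}{q-1}$;*

*(ii) $\ell\le4^m\log_2q$ and $k=q^{m-1}$.*

*In both cases $qk\le2n$.*

**Proof.** Let $X=\mathbb F_q^m$, and list the field elements as $\lambda_1,\dots,\lambda_q$. Each index $i$ will have a direction $u_i\in X$. Its routes are $(x+\lambda_1u_i,\dots,x+\lambda_qu_i)$ for $x\in X$. Fix an $\mathbb F_2$-linear map $\kappa:\mathbb F_q\to\mathbb F_2$ with $\kappa(1)=1$. We use the fact that if $H$ is homogeneous of degree $d$, then the coefficient of $\lambda^d$ in $H(x+\lambda u)$ is $H(u)$, for every $x$.

For (i), the homogeneous polynomials of degree $q-1$ form a space of dimension $k$, and each is determined by its values on $X$. So there are points $u_1,\dots,u_k$ at which the values can be prescribed freely. These points are nonzero and pairwise non-proportional, so $k\le(n-1)/(q-1)$ and $qk\le2n$. Choose $H_b$ with $H_b(u_i)=b_i$, and let $F_b(x)=\kappa(H_b(x))$. The sum $\sum_j\lambda_j^d$ is $0$ for $0\le d<q-1$ and is $1$ for $d=q-1$. Therefore $\sum_jH_b(x+\lambda_ju_i)=b_i$. Applying $\kappa$ gives (1).

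For (ii), use the $q^{m-1}$ directions $(1,v)$. Every function on $\mathbb F_q^{m-1}$ is a polynomial of degree at most $(m-1)(q-1)$. After homogenizing, we obtain $H_b$ of degree $mq-1$ with $H_b(u_i)=b_i$. Let $F_b(x)$ list the coefficients of the monomials of degree less than $m$ in the polynomial $y\mapsto H_b(x+y)$. There are $\binom{2m-1}m\le4^m$ of them.

The polynomial $H_b(x+\lambda u_i)$ has degree less than $mq$ in $\lambda$. Its residue modulo $(\lambda-\lambda_j)^m$ is a linear function of $F_b(x+\lambda_ju_i)$. By the Chinese remainder theorem, its coefficient of $\lambda^{mq-1}$ is a sum of linear functions of these $q$ symbols. That coefficient is $b_i$, and applying $\kappa$ gives (1). $\square$

**Proof of Theorem 13.** We have $|S|=2n$ and $T\ge|S|\ge qk$. So for either code, Lemma 7 gives regret at least

$$\tfrac17\,\gamma^{q-1}\sqrt{kT/q}.\tag{9}$$

For (a), use code (ii) with a fixed $q$ satisfying $\log_2q>2/\delta$, and let $m$ grow. Then $\ell\le n^{2/\log_2q}\log_2q\le|S|^\delta$ for large $m$, and (9) equals $\gamma^{q-1}\sqrt{Tn}/(7q)$.

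For (b), use code (i) with $m=Bq$, where $B=\lceil4\gamma^{-2}\rceil$, and let $q$ grow. Then $k\ge B^{q-1}$, so (9) is at least $2^{q-1}\sqrt T/(7\sqrt q)$. Since $\ln|S|=Bq\ln q+\ln2$, we have $q\ge\ln|S|/((B+1)\ln\ln|S|)$.

For (c), use code (i) with $m=\lceil q^\delta\rceil$ and $\tau=q$, and let $q$ grow. Then $\tau\le m^{1/\delta}\le(\log_2|S|)^{1/\delta}$ and $\gamma^{q-1}\ge1/e$. Also $q=n^{o(1)}$ and $k=\binom{m+q-2}{m-1}\ge(q/m)^{m-1}=n^{1-\delta-o(1)}$. So (9) is at least $n^{1/2-\delta/2-o(1)}\sqrt T$, which exceeds $|S|^{1/2-\delta}\sqrt T$ for large $q$. $\square$

When $|A|$ and $\tau$ are both constant, a gap remains between part (b) and Theorem 10. By Lemma 7, a regret bound of $|S|^{o(1)}\sqrt T$ in that case would rule out binary codes as in Definition 3 with constant $q$, constant $\theta$, and length polynomial in $k$. As far as we know, the existence of such codes is open.
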